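\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\ar{\leftarrow}
\def\no{\mathit{not}\ }
\def\LF{\mathit{LF}}
\def\ext{\mathit{ext}}
\def\cut{\mathit{cut}}
\def\sig{\mathit{sig}}

\begin{document}

\title{\bf On the Selection of Loop Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A SAT-based answer set solver adds loop formulas whenever its SAT solver returns a model that is not stable. Gebser, Lee and Lierler asked whether elementary loops, or some other optimization of unfounded sets, can improve this process. We study the question for nondisjunctive programs and deterministic selection policies, in the worst case over the answers of a SAT solver whose own time is not counted. Let $s$ be the size of a program and $\tau$ the least number of loop formulas that suffice for it.

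Selecting elementarily unfounded sets can be exponentially better, and exponentially worse, than selecting maximal loops. Minimal, greatest and shortest unfounded sets together can require $2^{\Omega(s)}$ SAT calls when $\tau=1$. We give two policies that instead select elementary loops unfounded for several models at once. They take time $s^{O(\tau)}$ and $(s\tau)^{O(\sqrt{s})}$, and they apply to head-elementary-loop-free programs after shifting.

Our main theorem is that a policy with time polynomial in $s$ and $\tau$ exists iff $\mathsf{P}=\mathsf{NP}$. Moreover, unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, there is a $\delta>0$ such that no policy takes time $2^{O(s^\delta)}$ on the programs with $\tau\le s$. The proof also shows, without the PCP theorem, that the shortest violated loop formula and the minimum weight accepted by a monotone circuit are $\mathsf{NP}$-hard to approximate within some fixed power of the input size.
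\end{abstract}

\section{Introduction}

By the theorem of Lin and Zhao (2004), the stable models of a nondisjunctive program are the models of its completion that satisfy its loop formulas. There are usually too many loop formulas to write down, so {\sc assat} (Lin and Zhao 2004) and {\sc cmodels} (Giunchiglia et al.\ 2006) generate them on demand. A SAT solver proposes a model, and if the model is not stable, a loop formula that it violates is added. One model can violate exponentially many loop formulas, so the answer set solver has to choose.

Several ways of choosing have been put forward. {\sc assat} takes certain maximal loops. Gebser and Schaub (2005) showed that elementary loops suffice, and Ji et al.\ (2014) narrowed these further to proper loops. Gebser, Lee and Lierler (2011) identified the minimal nonempty unfounded sets as elementary loops of a special kind, called elementarily unfounded sets, and suggested using them in solvers. In the other direction, {\sc claspd} (Drescher et al.\ 2008) enlarges an unfounded set when this shortens its loop formula. Gebser, Lee and Lierler left open whether elementary loops improve the computation, and they pointed out that the optimization of unfounded sets had not been studied in depth.

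Some programs need exponentially many loop formulas however these are chosen, and Lifschitz and Razborov (2006) gave a complexity-theoretic explanation. That leaves aside the programs on which the choice matters. {\sl If a few loop formulas suffice, can a solver find them?}

In this article we answer this question in the worst case. We call the part of a solver that selects loop formulas a {\sl policy}. A policy may be any deterministic algorithm. We charge nothing for the SAT calls, but the policy has no control over which model a call returns and has no other oracle. Write $\|\Pi\|$ for the size of a nondisjunctive program $\Pi$, and $\tau$ for the least number of loop formulas that suffice for it.

We first show that elementarily unfounded sets and maximal loops are incomparable: each can be exponentially better than the other. Using both, together with all shortest loop formulas, can take $2^{\Omega(\|\Pi\|)}$ SAT calls although $\tau=1$. Better guarantees come from elementary loops that are unfounded for several of the rejected models at once. They give one policy with time $\|\Pi\|^{O(\tau)}$, and another that takes time $2^{O(\sqrt{\|\Pi\|}\log\|\Pi\|)}$ whenever $\tau$ is polynomial.

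Our main result is that neither bound can be improved qualitatively, under standard assumptions. Time polynomial in $\|\Pi\|$ and $\tau$ is achievable iff $\mathsf{P}=\mathsf{NP}$. The exponent in the first bound must grow with $\tau$ unless $\mathsf{FPT}=\mathsf{W[P]}$. The exponent in the second cannot be brought below some fixed power of $\|\Pi\|$ unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. The hard programs have trivial completions, so the difficulty comes from the selection itself. They are built from a monotone circuit that also gives polynomial-factor inapproximability for the shortest loop formula.

Section~\ref{sec:policies} defines policies and compares the known ones. Section~\ref{sec:memory} presents the new policies. Section~\ref{sec:short} constructs the circuit, and Section~\ref{sec:hard} proves the main theorem and relates the arguments to earlier work.

\section{Selection Policies}\label{sec:policies}

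This section fixes terminology, describes the procedure under study, and examines the known ways of selecting an unfounded set.

\subsection{Background}

A {\sl nondisjunctive program} is a finite set of rules $a\ar B,F$ and constraints $\ar B,F$. Here $a$ is an atom, $B$ is a set of atoms, and $F$ is a list of expressions $\no b$ or $\no\no b$. Programs are nondisjunctive except in Section~\ref{ssec:hef}. The size $\|\Pi\|$ is the number of rules and constraints plus the number of occurrences of atoms. A model $X$ of $\Pi$ is {\sl supported} if each of its atoms is the head of a rule whose body is true in $X$. The supported models are the models of the completion.

Let $Y$ be a nonempty set of atoms of $\Pi$. A rule $a\ar B,F$ is {\sl external} for $Y$ if $a\in Y$ and $B\cap Y=\emptyset$. We write $\ext(Y)$ for the set of these rules. The {\sl loop formula} $\LF(Y)$ is
\[
\bigwedge_{a\in Y}a\ \rightarrow\ \bigvee_{(a\ar B,F)\in\ext(Y)}B\wedge F .
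\]
It is defined whether or not $Y$ is a {\sl loop}, that is, a strongly connected set in the positive dependency graph. A model of $\Pi$ is stable iff it satisfies all loop formulas (Lin and Zhao 2004; Lee 2005).

The set $Y$ is {\sl unfounded} w.r.t.\ $X$ if no rule in $\ext(Y)$ has a body true in $X$. So $X$ violates $\LF(Y)$ iff $Y$ is an unfounded subset of $X$. The union of all unfounded subsets of a nonstable model is unfounded, and we call it the {\sl greatest} one. An unfounded subset is {\sl shortest} if it minimizes $|\ext(Y)|$.

The following notions are from Gebser et al.\ (2011). A subset $Z$ of $Y$ is {\sl outbound} in $Y$ if some rule in $\ext(Z)$ has a positive body atom in $Y\setminus Z$. The set $Y$ is an {\sl elementary loop} if all its nonempty proper subsets are outbound in it. By Theorem~2 of that paper, the {\sl elementarily unfounded} sets are exactly the minimal nonempty unfounded sets, and we use this as their definition.

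\subsection{Policies and Their Cost}

We consider the following procedure, which starts with $\Phi=\emptyset$.
\begin{enumerate}
\item Ask a SAT solver for a supported model $X$ of $\Pi$ that satisfies $\Phi$. Stop if there is none, or if $X$ is stable.
\item Add to $\Phi$ some loop formulas, at least one of which $X$ violates, and return to Step~1.
\end{enumerate}
An execution of Step~2 is a {\sl round}. A {\sl policy} is a deterministic algorithm for Step~2. It may inspect $\Pi$, remember earlier rounds, and add the loop formulas of any sets of atoms. Its {\sl cost} on $\Pi$ is its total running time, maximized over all answers that the SAT solver can give. The cost is an upper bound on the number of rounds and on the number of formulas added.

Let $\tau(\Pi)$ be the least number of loop formulas such that every nonstable supported model violates one of them. A policy that knew these formulas could add one per round and finish within $\tau(\Pi)$ rounds. If $\Pi$ has no stable model, then no run adds fewer than $\tau(\Pi)$ formulas. We assume $\tau(\Pi)\ge1$, since otherwise the policy is never called.

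\subsection{Minimal, Greatest and Shortest Unfounded Sets}

\begin{thm}\label{thm:known}
For every $n\ge1$ there are programs $\Pi_1,\Pi_2,\Pi_3$ of size $O(n)$, without stable models and with $\tau=1$, such that the following hold whichever models the SAT solver returns.
\begin{itemize}
\item[(a)] On $\Pi_1$, selecting an elementarily unfounded subset of the current model takes at most $n+1$ rounds. Selecting the greatest unfounded subset takes $2^n$ rounds.
\item[(b)] On $\Pi_2$, selecting the greatest unfounded subset takes one round. Selecting elementarily unfounded subsets takes $2^n$ rounds.
\item[(c)] On $\Pi_3$, selecting in each round the greatest unfounded subset, all elementarily unfounded subsets and all shortest unfounded subsets takes $2^n$ rounds.
\end{itemize}
\end{thm}

\begin{proof}
Let $Z=\{x_1,x_1',\dots,x_n,x_n'\}$. Consider three groups of rules, where $i$ ranges over $1,\dots,n$ and $z$ over $Z$:
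\[
\begin{array}{lllll}
G_0: & x_i\ar\no x_i' & x_i'\ar\no x_i & p\ar w & \ar\no w\\[2pt]
G_1: & a_z\ar w & a_z\ar\no z & \multicolumn{2}{l}{w\ar p,a_{x_1},a_{x_1'},\dots,a_{x_n},a_{x_n'}}\\[2pt]
G_2: & b_z\ar w & w\ar b_z,\no z & b_z\ar\no w & b_z\ar\no p\ .
\end{array}
\]
Put $\Pi_1=G_0\cup G_1$, $\Pi_2=G_0\cup G_2\cup\{w\ar p\}$, and $\Pi_3=G_0\cup G_1\cup G_2$.

Each program has $2^n$ supported models. They consist of all its atoms outside $Z$ and one atom from each pair $x_i,x_i'$. The set consisting of $w$, $p$ and all atoms $b_z$ that occur in the program is unfounded w.r.t.\ each of them. So there is no stable model, and $\tau=1$.

Let $Y$ be a nonempty unfounded subset of a supported model $X$. Then $Y$ is disjoint from $Z$. It contains $w$, since every other atom outside $Z$ has a rule with body $w$. Suppose that
\begin{itemize}
\item[(i)] $G_1$ is present and $a_z\in Y$ for all $z\in X\cap Z$, or
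\item[(ii)] $G_2$ is present and $b_z\notin Y$ for all $z\in X\cap Z$.
\end{itemize}
Then, for each $z\in X\cap Z$, some rule in $\ext(Y)$ has a body that is true in every supported model without $z$. So $X$ is the only supported model that violates $\LF(Y)$. A policy that selects only such sets takes $2^n$ rounds.

The greatest unfounded subset of $X$ consists of all atoms outside $Z$ except the $a_z$ with $z\notin X$. It satisfies (i) in $\Pi_1$ and $\Pi_3$. In $\Pi_2$ it is the set that witnesses $\tau=1$.

Suppose that $G_2$ is present, $z\in X$ and $b_z\in Y$. Removing $b_z$ from $Y$ removes two external rules and creates one, whose body is false in $X$. So $Y$ is neither minimal nor shortest. Hence the minimal and the shortest unfounded subsets satisfy (ii) in $\Pi_2$ and $\Pi_3$.

Finally, in $\Pi_1$ the minimal unfounded subsets of $X$ are $\{w,p\}$ and the sets $\{w,a_z\}$ with $z\in X\cap Z$. The loop formula of the first excludes all supported models, and that of $\{w,a_z\}$ excludes those containing $z$. So every round but the last fixes the values of a new pair $x_i,x_i'$.
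\end{proof}

In these programs the greatest unfounded subset is a loop, so it is the set that {\sc assat} selects.

\section{Policies with Memory}\label{sec:memory}

The policies of Theorem~\ref{thm:known} look at one model at a time. In this section we select elementary loops that refute several models together. The resulting policies do not need to know $\tau(\Pi)$.

\subsection{Elementary Loops Common to Several Models}

Call the atoms and the rules of $\Pi$ its {\sl items}, and let $M\le\|\Pi\|$ be their number. The {\sl signature} $\sig(X)$ of a set $X$ of atoms consists of the atoms not in $X$ and the rules whose bodies are true in $X$. For nonempty $Y$, let $\cut(Y)=Y\cup\ext(Y)$. Then
\begin{equation}\label{eq:cut}
X\text{ violates }\LF(Y)\quad\text{iff}\quad\sig(X)\cap\cut(Y)=\emptyset .
\end{equation}
A set of items is {\sl free} if it is disjoint from $\cut(Y)$ for some nonempty $Y$. Thus several models violate a common loop formula iff the union of their signatures is free.

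\begin{prop}\label{prop:free}
One can decide in polynomial time whether a set $U$ of items is free and, if it is, find an elementary loop $E(U)$ whose cut is disjoint from $U$.
\end{prop}

\begin{proof}
Let $P_U$ consist of a fact for each atom in $U$ and the rule $a\ar B$ for each rule $a\ar B,F$ in $U$. Then $\cut(Y)\cap U=\emptyset$ iff the complement of $Y$ is a model of $P_U$. So $U$ is free iff the least model of $P_U$ omits some atom of $\Pi$. In that case let $Y$ be the set of omitted atoms.

Let $U'$ be the set of items outside $\cut(Y)$. Go through the atoms, and add each to $U'$ if $U'$ remains free. Let $Z$ be the complement of the least model of the final $P_{U'}$. Every atom of $Z$ was rejected, so $Z$ is minimal among the nonempty sets with $\cut(Z)\subseteq\cut(Y)$.

If a nonempty proper subset $Z'$ of $Z$ were not outbound in $Z$, then $\ext(Z')\subseteq\ext(Z)$. This would give $\cut(Z')\subseteq\cut(Z)$, contrary to minimality. So $Z$ is an elementary loop, and we take $E(U)=Z$.
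\end{proof}

In the next two proofs we fix $\tau=\tau(\Pi)$ loop formulas as in the definition of $\tau(\Pi)$, and we call their cuts the {\sl targets}. A set {\sl misses} a target if it is disjoint from it. By~(\ref{eq:cut}), the signature of every nonstable supported model misses a target. Every set that misses a target is free.

\subsection{Programs That Need Few Loop Formulas}

\begin{thm}\label{thm:xp}
There is a policy that adds the loop formula of one elementary loop per round and, on every program $\Pi$, takes at most $2(M+1)^{\tau(\Pi)}$ rounds and has cost $\|\Pi\|^{O(\tau(\Pi))}$.
\end{thm}

\begin{proof}
The policy works in phases $k=1,2,\dots$. In phase $k$ it keeps a set $U_T$ of items, initially empty, for each set $T$ of fewer than $k$ items.

Given a model with signature $A$, the policy chooses a largest $T\subseteq A$ with $|T|<k$ such that $U_T\cup A$ is free. It replaces $U_T$ by $U_T\cup A$ and adds $\LF(E(U_T))$, which the model violates by~(\ref{eq:cut}). If there is no such $T$, it starts the next phase with the same model. There it succeeds, because $A$ is free.

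When $T$ is chosen for a second or later time in a phase, $U_T$ grows strictly. Otherwise the current model would violate the formula last added for $T$. So each $T$ is chosen at most $M+1$ times. There are at most $(M+1)^{k-1}$ sets $T$, so phase $k$ has at most $(M+1)^k$ rounds. Both bounds follow once we show that phase $\tau$ is never left.

Call $T$ {\sl good} if it intersects at least $|T|$ targets. We show that phase $\tau$ maintains the following invariant:
\begin{quote}
if $T$ is good, then $U_T$ misses every target that $T$ misses.
\end{quote}
This holds initially. Let $A$ be the current signature, and let $T^*$ be any largest good subset of $A$. One exists because $\emptyset$ is good. Since $A$ misses a target, $|T^*|<\tau$.

The set $A$ misses every target that $T^*$ misses, since otherwise an item of $A$ in such a target would extend $T^*$ to a larger good set. With the invariant, it follows that $U_{T^*}\cup A$ misses a target and is free. Hence the policy finds a set $T$, and $|T|\ge|T^*|$. If $T$ is good, then it is itself a largest good subset of $A$. So $A$ misses every target that $T$ misses, and the invariant is preserved.
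\end{proof}

For instance, this policy needs only $O(n)$ rounds on each program of Theorem~\ref{thm:known}.

\subsection{A Subexponential Policy}

\begin{thm}\label{thm:sqrt}
There is a policy that adds loop formulas of elementary loops only and, on every program $\Pi$, takes at most $2M\tau(\Pi)$ rounds and has cost at most
\[
(2M\tau(\Pi)+1)^{2\lceil\sqrt M\rceil}\cdot\|\Pi\|^{O(1)} .
\]
\end{thm}

\begin{proof}
Let $r=\lceil\sqrt M\rceil$. In each round the policy considers every group of at most $2r$ models received so far that includes the current one. If the union $U$ of their signatures is free, it adds $\LF(E(U))$. A run with $R$ rounds examines at most $(R+1)^{2r}$ groups, so it suffices to bound $R$.

Assign each model received to a target that its signature misses. Let $A_1,A_2,\dots$ be the signatures assigned to one target, in order of arrival. Call $A_i$ {\sl new} if it has an item that belongs to no earlier $A_l$. Inductively, call $A_i$ {\sl large} if it has more than $r$ items that belong to no earlier large $A_l$. At most $M$ signatures are new, and at most $M/(r+1)<r$ are large.

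Suppose that some $A_i$ with $i>1$ is neither new nor large. Form a group from $A_1$, the earlier large signatures, and one earlier signature for each of the at most $r$ items of $A_i$ not yet covered. The group has at most $2r$ members, and its union $U$ contains $A_i$. The set $U$ misses the target, so $\LF(E(U))$ was added when the last member of the group arrived. By~(\ref{eq:cut}), the model with signature $A_i$ violates this formula and cannot have been returned.

Hence each target is assigned at most $1+M+(r-1)\le2M$ models.
\end{proof}

\subsection{Head-Elementary-Loop-Free Programs}\label{ssec:hef}

A disjunctive program is {\sl head-elementary-loop-free} (HEF) if no head contains two atoms of one elementary loop. Its shifted variant $\Pi_{\mathit{sh}}$ has, for each rule and each head atom $a$, the rule with head $a$ obtained by moving the other head atoms into the body under negation. We take supported models, loop formulas and elementary loops of disjunctive programs from Gebser et al.\ (2011), and define $\tau$ as before.

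\begin{cor}
If $\Pi$ is HEF, then $\tau(\Pi_{\mathit{sh}})\le\tau(\Pi)$. So the policies of Theorems~\ref{thm:xp} and~\ref{thm:sqrt}, applied to $\Pi_{\mathit{sh}}$, find a stable model of $\Pi$ or show that none exists. Their bounds hold with $\tau(\Pi)$ and with the size and number of items of $\Pi_{\mathit{sh}}$.
\end{cor}

\begin{proof}
The two programs have the same supported models, and they have the same stable models (Gebser et al.\ 2011, Theorem~5). Every loop formula of $\Pi$ is entailed by that of an elementary loop (ibid., Proposition$^{\rm d}$~4), so $\tau(\Pi)$ is attained by elementary loops. Such a loop contains at most one atom of each head. Its loop formulas for $\Pi$ and for $\Pi_{\mathit{sh}}$ are therefore equivalent.
\end{proof}

\section{Shortest Loop Formulas}\label{sec:short}

This section constructs a monotone circuit that computes a threshold function if a given formula is unsatisfiable, and accepts some very small sets otherwise. We then turn the accepted sets into unfounded sets.

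\subsection{A Monotone Circuit}

A {\sl monotone circuit} has input gates, and AND and OR gates of any fan-in. Gates of fan-in $0$ serve as constants. The circuit {\sl accepts} a set $S$ of its inputs if it outputs $1$ when exactly the inputs in $S$ are $1$.

Throughout, $\varphi(x_1,\dots,x_j)$ is an arbitrary Boolean circuit whose $j\ge1$ arguments range over $\{0,\dots,b-1\}$, and $\lambda\ge2$ is an integer. A subset of an $N$-element set is {\sl dense} if it has at least $(1-1/\lambda)N$ elements.

\begin{prop}\label{prop:circuit}
Given $\varphi$, $\lambda$ and a power of two $k$, one can construct a monotone circuit $C$ in time polynomial in $\|\varphi\|,b,j,k,\lambda$ such that its number $N$ of inputs is a power of two, $N\ge k\lambda$, and
\begin{itemize}
\item[(a)] $C$ accepts every dense set;
\item[(b)] if $\varphi$ is unsatisfiable, then $C$ accepts only dense sets;
\item[(c)] if $\varphi$ is satisfiable, then $C$ accepts sets $S_1,\dots,S_k$ such that each input belongs to at most $j$ of them.
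\end{itemize}
\end{prop}

The idea is to read a set of inputs as a table of hash values of partial assignments. A table that is not dense holds few partial assignments, and they can be recovered one argument at a time. A monotone circuit can do this as long as no two of them are stored in the same register. Collisions can only cause the circuit to accept. So we take the conjunction over many ways of assigning registers, one of which has no collisions.

\begin{proof}
{\sl Codewords.} Let $L=2k\lambda$, and let $q$ be the least power of two with $q\ge\max(b,jL^2)$. Let $\mathbb F$ be the field with $q$ elements, and identify $0,\dots,b-1$ with distinct elements of $\mathbb F$. Fix a surjective additive map $\pi$ from $\mathbb F$ to the group $K=(\mathbb Z/2)^{\log_2k}$. The set of inputs is $V=\mathbb F\times\mathbb F\times K$, so $N=kq^2\ge k\lambda$.

For $c\in K$ and a polynomial $p\in\mathbb F[t]$ of degree at most $j$, put
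\[
\Gamma_c(p)=\{(y,a,\pi(a\,p(y))+c)\mid y,a\in\mathbb F\} .
\]
This set has $q^2$ elements. For fixed $p$, the $k$ sets $\Gamma_c(p)$ partition $V$. We claim:
\begin{equation}\label{eq:few}
\text{for each $c$, a set that is not dense contains $\Gamma_c(p)$ for fewer than $L$ polynomials $p$.}
\end{equation}
Distinct polynomials $p,p'$ agree at no more than $j$ points $y$. At any other point, $\pi(a\,p(y))=\pi(a\,p'(y))$ for exactly $q/k$ values of $a$. Hence $|\Gamma_c(p)\cap\Gamma_c(p')|\le q^2(1/k+j/q)$. By the Cauchy--Schwarz inequality, the union of $L$ such sets has size at least
\[
\frac{(Lq^2)^2}{Lq^2+L^2q^2(1/k+j/q)}=\frac{N}{1+k/L+kj/q}\ \ge\ N\Bigl(1-\frac{2k}{L}\Bigr).
\]
So the union is dense, which proves~(\ref{eq:few}).

\medskip\noindent{\sl Registers.} Encode a polynomial of degree at most $j$ by the bits of its coefficients. Its {\sl record} consists of these bits and their complements. A {\sl register} is a tuple of wires as long as a record. It is {\sl empty} if all its wires are $0$.

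Any Boolean circuit $g$ on encoded polynomials yields a monotone circuit $\hat g$ on a register, as follows. Push the negations to the inputs, read negated bits from the complementary wires, and conjoin the result with the disjunction of all wires. Then $\hat g$ outputs $g(p)$ on the record of $p$, and $0$ on an empty register.

\medskip\noindent{\sl Construction.} For $c\in K$ and $u\in\mathbb F$ we define a circuit $C_{c,u}$ with registers $R_{i,z}$, where $0\le i\le j$ and $z\in\mathbb F$. Register $R_{0,0}$ holds the record of the zero polynomial, and the other $R_{0,z}$ are empty.

Let $i\ge1$, $z\in\mathbb F$ and $x\in\{0,\dots,b-1\}$. Apply circuits of the form $\hat g$ to $R_{i-1,z}$ to obtain a tuple of wires $W_{i,z,x}$ and a wire $e_v$ for each $v\in V$. Choose these circuits so that, on the record of $p$,
\begin{itemize}
\item $W_{i,z,x}$ is the record of $p+xt^i$, and
\item $e_v=1$ iff $v\in\Gamma_c(p+xt^i)$.
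\end{itemize}
Writing $v$ also for the input gate indexed by $v$, define
\[
\mathit{ok}_{i,z,x}=\bigwedge_{y,a\in\mathbb F}\ \ \bigvee_{v\in\{(y,a)\}\times K}(e_v\wedge v)
\]
and, wire by wire,
\[
R_{i,z'}=\bigvee_{z,x\,:\ z+xu^i=z'}\bigl(\mathit{ok}_{i,z,x}\wedge W_{i,z,x}\bigr) .
\]
Suppose that the input is $S$. If $R_{i-1,z}$ holds the record of $p$, then $\mathit{ok}_{i,z,x}=1$ iff $\Gamma_c(p+xt^i)\subseteq S$. If $R_{i-1,z}$ is empty, then $\mathit{ok}_{i,z,x}=0$.

Regard $\varphi$ as a function of the polynomial $x_1t+\dots+x_jt^j$, and let the output of $C_{c,u}$ be $\bigvee_z\hat\varphi(R_{j,z})$. Finally, let
\[
C=D\ \vee\ \bigvee_{c\in K}\ \bigwedge_{u\in\mathbb F}C_{c,u}\ ,
\]
where $D$ is a monotone circuit of size $O(N^2)$ that accepts exactly the dense sets. The construction takes polynomial time, and (a) holds.

\medskip\noindent{\sl Proof of (b).} Let $\varphi$ be unsatisfiable, let $S$ be a set that is not dense, and fix $c$. Put $P_0=\{0\}$ and
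\[
P_i=\{p+xt^i\mid p\in P_{i-1},\ 0\le x<b,\ \Gamma_c(p+xt^i)\subseteq S\} .
\]
By~(\ref{eq:few}), $P_1\cup\dots\cup P_j$ has fewer than $L$ members. Any two of them agree at no more than $j$ points, and $j\binom L2<q$. So there is a point $u$ at which they all take different values.

We show by induction on $i$ that, in $C_{c,u}$ on input $S$, register $R_{i,z}$ holds the record of the member $p$ of $P_i$ with $p(u)=z$ if there is one, and is empty otherwise. This is true for $i=0$. Assume it for $i-1$. Then the nonzero terms in the definition of $R_{i,z'}$ are exactly the records of the members $p'$ of $P_i$ with $p'(u)=z'$. There is at most one such member, which completes the induction.

Each $R_{j,z}$ is therefore empty or holds the record of an assignment to $x_1,\dots,x_j$. So $C_{c,u}$ outputs $0$. As $c$ was arbitrary, $C$ rejects $S$.

\medskip\noindent{\sl Proof of (c).} Let $x_1,\dots,x_j$ satisfy $\varphi$, and let $p_i=x_1t+\dots+x_it^i$ for $0\le i\le j$. For $c\in K$ put
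\[
S_c=\Gamma_c(p_1)\cup\dots\cup\Gamma_c(p_j) .
\]
By the partition property, each input belongs to at most $j$ of these $k$ sets.

Evaluate $C_{c,u}$ on $S_c$, for any $u$. We show by induction that $R_{i,p_i(u)}$ is, wire by wire, at least the record of $p_i$. This is true for $i=0$. Assume it for $i-1$, and let $z=p_{i-1}(u)$. By monotonicity, $\mathit{ok}_{i,z,x_i}=1$ and $W_{i,z,x_i}$ is at least the record of $p_i$. This term occurs in the definition of $R_{i,p_i(u)}$, which completes the induction. By monotonicity again, $\hat\varphi(R_{j,p_j(u)})=1$. So $C$ accepts $S_c$.
\end{proof}

\subsection{From Circuits to Programs}

Let $C$ be the circuit just constructed, with input set $V$ and output gate $w$, which is an OR gate. The atoms of the program $\Pi_C$ are the gates of $C$, including the inputs. It consists of the constraint $\ar\no w$ and the rules
\[
\begin{array}{ll}
g\ar g' & \text{for each AND gate $g$ and each child $g'$ of $g$,}\\
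g\ar g_1,\dots,g_l & \text{for each OR gate $g$ with children $g_1,\dots,g_l$,}\\
g\ar w & \text{for each gate $g\ne w$.}
\end{array}
\]
Its only supported model is the set of all gates. Call a nonempty set of gates {\sl closed} if no rule of $\Pi_C$ is external for it.

\begin{prop}\label{prop:closed}
$C$ accepts a set $S\subseteq V$ iff $S=Y\cap V$ for some closed set $Y$.
\end{prop}

\begin{proof}
A set $Y$ is closed iff it contains $w$, all children of each of its AND gates, and some child of each of its OR gates.

{\sl From left to right:} Take the set of gates that have value $1$ on $S$.

{\sl From right to left:} By induction on the circuit, every gate in $Y$ has value $1$ on $Y\cap V$. In particular $w$ does.
\end{proof}

\begin{thm}\label{thm:short}
There is a $\delta>0$ such that, unless $\mathsf P=\mathsf{NP}$, neither of the following can be approximated in polynomial time within a factor of $s^\delta$, where $s$ is the size of the input:
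\begin{itemize}
\item[(a)] the least cardinality of a set accepted by a monotone circuit;
\item[(b)] the least $|\ext(Y)|$ over the nonempty unfounded subsets $Y$ of a given nonstable supported model of a nondisjunctive program.
\end{itemize}
\end{thm}

\begin{proof}
Let $\varphi$ be a propositional formula of size $n\ge2$, padded to have $j=n$ variables. Apply Proposition~\ref{prop:circuit} with $b=\lambda=2$ and $4n^2\le k<8n^2$. If $\varphi$ is unsatisfiable, then every accepted set has at least $N/2$ elements. Otherwise one of the sets $S_i$ has at most $jN/k\le N/(4n)$ elements. An approximation within a factor of $n$ separates these cases. Since the circuit has size $n^{O(1)}$, this proves (a).

For (b), add to $\Pi_C$ the rule $v\ar\no w$ for each $v\in V$, and let $X$ be the set of all gates. The nonempty unfounded subsets of $X$ are the closed sets, and for each of them $|\ext(Y)|=|Y\cap V|$. By Proposition~\ref{prop:closed}, the optimum is the same as in (a).
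\end{proof}

\section{Intractability of Selection}\label{sec:hard}

A policy is not obliged to find short loop formulas, and it might learn something from the SAT solver. We now build programs on which it cannot finish quickly without finding a short one. Until it does, the SAT solver can be replaced by a greedy algorithm.

\subsection{The Hard Programs}

\begin{prop}\label{prop:hard}
Given $\varphi$, $\lambda$ and an integer $d\ge1$, one can construct, in time polynomial in $\|\varphi\|,b,j,d,\lambda$, a program $\Pi$ without stable models that has the following properties.
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, then $\tau(\Pi)\le\min(2jd,\|\Pi\|)$. Moreover, there is a family of at most $2jd$ sets such that every supported model has an elementarily unfounded subset in the family.
\item[(b)] There is an algorithm that, given fewer than $\lambda^d$ loop formulas of $\Pi$, either returns a supported model satisfying them or correctly reports that $\varphi$ is satisfiable. Its time is polynomial in $\|\Pi\|$ and the number of formulas.
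\item[(c)] If $\varphi$ is unsatisfiable, then $\tau(\Pi)\ge\lambda^d$.
\end{itemize}
\end{prop}

\begin{proof}
Let $k$ be the power of two with $jd<k\le2jd$, and take $C$ from Proposition~\ref{prop:circuit}. We extend $\Pi_C$ by $d$ {\sl pointers}, each of which freely chooses an element of $V$. Pointer $r$ consists of $\log_2N$ pairs of new atoms $y,y'$ with the rules $y\ar\no y'$ and $y'\ar\no y$. For each $r$ and each $v\in V$, add the rule
\[
v\ar F_{r,v}\ ,
\]
where $F_{r,v}$ is the list of $\log_2N$ negated atoms saying that pointer $r$ has value $v$. Call the result $\Pi$. Its supported models consist of all gates together with arbitrary values of the pointers.

In a supported model $X$, every rule of $\Pi_C$ has a true body. So does the rule of every true pointer atom, and that rule has no positive body atom. Consequently,
\begin{equation}\label{eq:viol}
\text{$X$ violates $\LF(Y)$ iff $Y$ is a closed set of gates that contains no value of a pointer.}
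\end{equation}
Since $N\ge k\lambda>d\lambda$, the inputs that are not values of pointers form a dense set. By Propositions~\ref{prop:circuit}(a) and~\ref{prop:closed}, every supported model violates a loop formula. So $\Pi$ has no stable model.

\medskip\noindent(a) For each set $S_i$ of Proposition~\ref{prop:circuit}(c), let $Y_i$ be minimal among the closed sets $Y$ with $Y\cap V\subseteq S_i$. The values of the $d$ pointers belong to at most $jd<k$ of the sets $S_i$. By~(\ref{eq:viol}), every supported model therefore violates some $\LF(Y_i)$. Thus $\tau(\Pi)\le k$, and $k\le N\le\|\Pi\|$. No proper subset of $Y_i$ is closed, so $Y_i$ is a minimal nonempty unfounded set for each supported model that violates its loop formula.

\medskip\noindent(b) By~(\ref{eq:viol}), we may discard each $\LF(Y)$ for which $Y$ is not a closed set of gates. For every remaining $Y$, the circuit accepts $Y\cap V$. If one of these sets is not dense, report that $\varphi$ is satisfiable. This is correct by Proposition~\ref{prop:circuit}(b).

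Otherwise all of them are dense. By averaging, some input belongs to all but at most a fraction $1/\lambda$ of them. Make it the value of the first pointer, discard the sets that contain it, and repeat with the next pointer. As there were fewer than $\lambda^d$ sets, none remains after $d$ steps. By~(\ref{eq:viol}), the resulting supported model satisfies all the given formulas.

\medskip\noindent(c) If $\varphi$ is unsatisfiable, then the algorithm in (b) always returns a supported model, and this model is not stable.
\end{proof}

Part (a) shows that, for satisfiable $\varphi$, selecting one elementarily unfounded set per round ends within $2jd$ rounds if ties are broken well. The proof below shows that no policy can efficiently come close to this unless $\mathsf P=\mathsf{NP}$.

\subsection{The Main Theorem}

Recall that $\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$. Recall also that deciding whether a Boolean circuit has a satisfying assignment with exactly $j$ ones, with parameter $j$, is complete for $\mathsf{W[P]}$ (Flum and Grohe 2006).

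\begin{thm}\label{thm:main}
The following hold for nondisjunctive programs.
\begin{itemize}
\item[(a)] There is a policy whose cost is polynomial in $\|\Pi\|$ and $\tau(\Pi)$ iff $\mathsf P=\mathsf{NP}$.
\item[(b)] Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, there is a $\delta>0$ such that no policy has cost $2^{O(\|\Pi\|^\delta)}$ on the programs with $\tau(\Pi)\le\|\Pi\|$.
\item[(c)] Unless $\mathsf{FPT}=\mathsf{W[P]}$, no policy has cost $f(\tau(\Pi))\cdot\|\Pi\|^{O(1)}$ for a computable function $f$.
\end{itemize}
\end{thm}

\begin{proof}
We begin with a simulation that is common to all parts. Let $\Pi$ be the program of Proposition~\ref{prop:hard}. Suppose that we have a policy and a number $T<\lambda^d$ such that, if $\varphi$ is satisfiable, the cost of the policy on $\Pi$ is at most $T$.

Run the procedure with the algorithm of Proposition~\ref{prop:hard}(b) in place of the SAT solver. Accept if that algorithm reports that $\varphi$ is satisfiable. Reject as soon as the policy exceeds $T$ steps. Before then at most $T$ formulas have been added, so the algorithm is applicable.

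Acceptance is always correct. If we reject, then all answers given to the policy were legitimate answers of a SAT solver. So its cost on $\Pi$ exceeds $T$, and $\varphi$ is unsatisfiable. Thus the satisfiability of $\varphi$ is decided in time polynomial in $T$ and $\|\Pi\|$.

For (a) and (b), let $\varphi$ be a propositional formula of size $n$, padded to have $n$ variables. Take $b=\lambda=2$ and $j=d=n$. Then $\|\Pi\|\le n^{c}$ for an absolute constant $c$ and all $n\ge2$, and $\lambda^d=2^n$.

\medskip\noindent(a) {\sl From left to right:} If $\varphi$ is satisfiable, then $\tau(\Pi)\le2n^2$, so we can take $T$ polynomial in $n$. For large $n$ we have $T<2^n$, and the simulation decides satisfiability in polynomial time.

{\sl From right to left:} With $l$ in unary, it is a $\Sigma^P_2$ problem to decide whether there are $l$ loop formulas that exclude all nonstable supported models. If $\mathsf P=\mathsf{NP}$, then this problem and its search version are solvable in polynomial time. The policy tries $l=1,2,\dots$ and adds the first family that it finds. It needs one round, and its time is polynomial in $\|\Pi\|$ and $\tau(\Pi)$.

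\medskip\noindent(b) Suppose that such a policy exists for every $\delta>0$. Since $\tau(\Pi)\le\|\Pi\|$ for satisfiable $\varphi$, we can take $T=2^{O(n^{c\delta})}$. If $c\delta<1$, then $T<2^n$ for large $n$. So satisfiability is decidable in time $2^{O(n^{c\delta})}$ for all small $\delta>0$, and $\mathsf{NP}\subseteq\mathsf{SUBEXP}$.

\medskip\noindent(c) Suppose that a policy has cost at most $f(\tau(\Pi))\|\Pi\|^e$, where $e$ is an integer and $f$ is computable and nondecreasing. Given a circuit with $b$ inputs and a parameter $j\ge1$, let $\varphi(x_1,\dots,x_j)$ say that the $x_i$ are distinct and that setting exactly these inputs to $1$ satisfies the circuit.

Let $c_0$ be an absolute integer constant such that the program of Proposition~\ref{prop:hard} has size at most $(\|\varphi\|\,bjd\lambda)^{c_0}$. Take
\[
d=2c_0e+2,\qquad \lambda=\max\bigl(f(2jd),\ \|\varphi\|\,bjd\bigr).
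\]
Then $\|\Pi\|\le\lambda^{2c_0}$. For satisfiable $\varphi$ the cost is at most $T=\lambda^{2c_0e+1}<\lambda^d$. The simulation takes time $\lambda^{O(1)}$, with an exponent independent of $j$. Hence $\mathsf{FPT}=\mathsf{W[P]}$.
\end{proof}

Lin and Zhao use a stronger form of loop formula, with $\bigvee_{a\in Y}a$ as its antecedent. This does not affect the lower bounds in Theorem~\ref{thm:main}. A supported model of the hard program that violates the stronger formula for $Y$ also violates $\LF(Y')$, where $Y'$ is the set of gates in $Y$. So Proposition~\ref{prop:hard}(b) extends to the stronger formulas.

\subsection{Comparison with Earlier Work}

The procedure of Section~\ref{sec:policies} resembles learning a DNF formula from counterexamples, with negated loop formulas as terms. Theorem~\ref{thm:xp} adapts the idea with which Blum and Singh (1990) learn functions of $k$ terms by larger DNF formulas. Bounds with a square root in the exponent are known for learning DNF by DNF (Hellerstein and Raghavan 2005; Alekhnovich et al.\ 2008). The latter paper also shows that this task takes superpolynomial time unless $\mathsf{NP}=\mathsf{RP}$. A policy differs from such a learner in that it sees the whole program and may use only those terms that come from loop formulas.

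The minimum weight accepted by a monotone formula is hard to approximate within $2^{\log^{1-\varepsilon}s}$, by reductions that rely on probabilistically checkable proofs (Alekhnovich et al.\ 2001; Dinur and Safra 2004). Polynomial factors were obtained by Charikar et al.\ (2016) under a conjecture on planted dense subgraphs, and by Umans (1999) for monotone functions given by circuits that need not be monotone. The recovery of a short list of encoded assignments in Proposition~\ref{prop:circuit} goes back to Umans. Marx (2013) used a conjunction over hash functions to prove parameterized inapproximability for monotone circuits. Our construction combines these ideas so that the recovery itself is done by a monotone circuit of polynomial size. We know of no earlier proof of Theorem~\ref{thm:short}(a).

Theorem~\ref{thm:main} is analogous to the hardness of finding short resolution refutations. Alekhnovich and Razborov (2008) derived that hardness from the same minimum weight problem under a parameterized assumption, and Atserias and M\"uller (2020) derived it from $\mathsf P\ne\mathsf{NP}$. Those results concern the work of the SAT solver. Theorem~\ref{thm:main} identifies a further obstacle, which remains when that work is free.

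\section{Conclusion}

Elementary loops can improve the computation of stable models exponentially, and both of our policies use nothing else. Restricting attention to the elementarily unfounded sets of the current model, however, can also cost an exponential factor. Guarantees in terms of the number of loop formulas really needed are obtained by comparing several models. For nondisjunctive programs with $\tau(\Pi)\le\|\Pi\|$, cost $2^{O(\sqrt{\|\Pi\|}\log\|\Pi\|)}$ is achievable. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, the exponent cannot be reduced below some fixed power of $\|\Pi\|$.

We have not determined the best such power, or whether the exponent in Theorem~\ref{thm:xp} must be linear in $\tau$. Our bounds concern the worst case and ignore the time of the SAT solver, so they do not predict behavior on benchmarks. The lower bounds do not cover policies that put queries of their own to a SAT solver. The first phase of the policy in Theorem~\ref{thm:xp} stores only the union of the signatures seen so far, and it would be easy to try in an existing system.

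\end{document}
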